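# Amplitude Distributions for Fluctuating Correlation Matrices with Unit Diagonal: Universality and Error Bounds for Summable Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guhr and Schell obtained exact amplitude distributions for non-stationary systems by averaging Gaussian or algebraic distributions over Gaussian or algebraic ensembles of matrices $XX^\dagger/N$. These are covariance matrices, whose diagonal fluctuates. We extend all four results to matrices built nonlinearly from the rows of $X$, including Pearson, Spearman and Kendall correlation matrices. We fix $N$ and the tail indices, and assume that the input correlation matrix has bounded absolute row sums and a bounded inverse. The density of a linear combination of amplitudes, at arguments $t$ away from the origin, then follows a renormalized version of the known formulae. The relative error is controlled, uniformly in the dimension, by the inverse participation ratio $\varepsilon$ of the weights. For light tails it is $O(\varepsilon t^2)$ up to $t$ of order $\varepsilon^{-1/2}$, and an example shows that rate and range are optimal. For algebraic tails of index above four it is $O(\varepsilon)$ for arbitrarily large $t$. For covariance matrices the error vanishes, and we determine the two non-Markovian tails that were left open.

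*Keywords:* non-stationarity, correlation matrices, heavy tails, universality, random matrix theory

## 1. Introduction

The correlations between the time series of a complex system rarely stay put. In a stock market, for example, correlation matrices measured in successive epochs share a coarse structure but differ markedly in detail [1]. Amplitudes collected over many epochs thus follow a mixture of distributions, and one wishes to know which features of this mixture are generic.

Schmitt, Chetalova, Schäfer and Guhr [2] modeled the matrices of the epochs by Wishart matrices $XX^\dagger/N$ and found amplitude distributions with exponential tails. Deformed ensembles were studied in Ref. [3]. Guhr and Schell [4] combined Gaussian or algebraic epochs with Gaussian or algebraic, doubly correlated ensembles, and reduced all four cases to closed forms or single integrals. Manolakis, Heckens, Köhler and Guhr [5] added moments and joint distributions of linear combinations, and the formulae were compared with stock market data in Ref. [6].

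In these works, $XX^\dagger/N$ also stands in for a correlation matrix, although its diagonal is random. The difference matters. If every epoch is Gaussian and has a matrix with unit diagonal, then every single amplitude remains exactly Gaussian, whatever the ensemble. The distributions of Ref. [4], all of whose marginals are non-Gaussian, cannot then be exact. One must ask whether they describe fluctuating correlations at all, or only fluctuating variances.

We pursue three goals.

First, we extend the four results of Ref. [4] to a class of matrices that contains the covariance matrices and the usual correlation matrices (Theorem 1). For fixed $N$ and summable input correlations with bounded inverse, a renormalized form of the results survives for linear combinations spread over many positions. We bound the error of the full multivariate characteristic function and the relative error of the densities of such combinations, far into the tails. For the Gaussian ensemble and Pearson-type normalization, we also compare joint distributions in total variation.

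Second, we locate the breakdown. For $K$ positions that are uncorrelated on average, equal weights and the Markovian Gaussian–Gaussian case, the known formula ceases to be accurate at amplitudes of order $\sqrt K$. The tail turns Gaussian at amplitudes of order $K$ (Theorem 2).

Third, we return to covariance matrices. We prove the non-Markovian tail laws of the Gaussian–Gaussian and Algebraic–Algebraic cases, which Ref. [4] expected but did not derive (Theorem 3).

Normal mixtures over proper correlation matrices were studied by Zhang, Brown, George and Zhao [7], who solved the bivariate case with a uniform correlation coefficient. Writing the amplitudes as a random matrix times a Gaussian vector is a known device, see Mattei [8]. The mechanism behind our result is a central limit theorem of Breuer–Major type [9], but such a theorem says nothing about relative errors in the tails. To control those, we combine the forest formula of Brydges, Kennedy, Abdesselam and Rivasseau [10, 11], Brillinger's formula for conditional cumulants [12], and Cramér's exponential tilting as used in the method of cumulants [13].

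Section 2 defines the model and Sec. 3 collects the tools. The main theorem is stated and proved in Sec. 4. Section 5 gives explicit formulae and examines their limits, and Sec. 6 concludes. The tails for covariance matrices are derived in the Appendix.

## 2. Stating the Problem and Setting Up the Model

We recall the ingredients of Ref. [4] in Sec. 2.1, enlarge the class of matrices in Sec. 2.2, and define the distributions to be compared in Sec. 2.3. A dagger denotes the transpose and $\mathbb E$ the expectation.

### 2.1. Amplitude and Ensemble Distributions

In an epoch with $K\times K$ matrix $\Sigma$, the amplitude vector is $r=\sqrt a\,\Sigma^{1/2}\xi$, with $\xi$ standard Gaussian. Gaussian epochs have $a=1$. Algebraic epochs, with density proportional to $(1+r^\dagger\Sigma^{-1}r/m)^{-l}$, have an independent factor

$$a=m/\chi^2_{\nu_1},\qquad \nu_1=2l-K>0 .$$

This description also covers singular $\Sigma$.

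The $K\times N$ model data matrix $X$ is drawn from one of the densities

$$w_G\propto\exp\Big(-\frac12\operatorname{tr}D^{-1}X^\dagger C^{-1}X\Big),\qquad w_A\propto{\det}^{-L}\Big(1_N+\frac1MD^{-1}X^\dagger C^{-1}X\Big).$$

Here $C$ and $D$ are positive definite, $C$ has unit diagonal, and $\nu_2=2L-K-N+1>0$. The case $D=1_N$ is called Markovian. In labels such as Algebraic–Gaussian, the epoch is named first.

In both ensembles the rows of $X$, viewed as vectors in $\mathbb R^N$, can be written as

$$x_k=Tz_k,\qquad \mathbb E\,z_kz_{k'}^\dagger=C_{kk'}1_N, \tag{1}$$

with centered, jointly Gaussian $z_k$ independent of $T$. For $w_G$ we have $T=D^{1/2}$. For $w_A$ we have $T=\sqrt M D^{1/2}W^{-1/2}$, where $W$ is a standard $N\times N$ Wishart matrix with $\nu_2+N-1$ degrees of freedom [14]. Indeed, integrating the conditional Gaussian density over $W$ gives the determinant in $w_A$. We also recall [15] that, for a fixed unit vector $e$,

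$$e^\dagger W^{-1}e\ \text{ is distributed as }\ 1/\chi^2_{\nu_2}. \tag{2}$$

### 2.2. Covariance and Correlation Matrices

We call a measurable, odd map $F:\mathbb R^N\to\mathbb R^n$ *admissible of degree* $\gamma\in[0,1]$ if $F(sx)=s^\gamma F(x)$ for $s>0$, if $|F(x)|=(|x|/\sqrt N)^\gamma$ almost everywhere, and if, for some constant $A$,

$$|F(x)-F(x')|\le A(1+|x-x'|). \tag{3}$$

Continuity is not required. The matrix of an epoch is modeled by

$$\Sigma_{kk'}=F(x_k)\cdot F(x_{k'}).$$

The basic examples are

$$F_\gamma(x)=\Big(\frac{|x|}{\sqrt N}\Big)^\gamma\frac x{|x|},\qquad F_\gamma(0)=0 .$$

They obey (3), being sums of a Lipschitz and a bounded map. The map $F_1$ gives $\Sigma=XX^\dagger/N$, the model of Ref. [4]. The map $F_0$ gives the associated Pearson correlation matrix.

For $N\ge2$, further maps of degree zero arise by normalizing to unit length the centered vector, the centered vector of ranks, or the vector of signs of all pairwise differences of components. They give the mean-subtracted Pearson, the Spearman and the Kendall matrix.

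In every case, the amplitudes on the long time interval are

$$r_k=\sqrt a\;F(x_k)\cdot g, \tag{4}$$

where $g$ is an independent standard Gaussian vector in $\mathbb R^n$.

### 2.3. The Renormalized Distributions

Given $T$, replace the $F(x_k)$ in (4) by centered, jointly Gaussian vectors with the same second moments, and call the result $r^*$. Its characteristic function is

$$\langle\varphi\rangle^*(\omega)=\mathbb E\,\frac1{\sqrt{\det(1_n+a\,\mathsf S(\omega))}},\qquad \mathsf S(\omega)=\sum_{k,k'}\omega_k\omega_{k'}\,\mathbb E\big[F(x_k)F(x_{k'})^\dagger\,\big|\,T\big]. \tag{5}$$

Only pairs of positions enter. For $F_1$ we have $\mathsf S(\omega)=\omega^\dagger C\omega\,TT^\dagger/N$, and $r^*$ has exactly the law of $r$ for every $C$. Formula (5) then comprises the four characteristic functions of Ref. [4].

We write $\langle\varphi\rangle$ for the characteristic function of $r$. For a unit vector $v$, we write $\langle p\rangle_v(t)$ and $\langle p\rangle^*_v(t)$ for the densities of $v\cdot r$ and $v\cdot r^*$ at $t\ne0$. Both are even.

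Our assumption on $C$ is that, for some $b\ge1$,

$$C\ge b^{-1}1_K,\qquad \max_k\sum_{k'}|C_{kk'}|\le b. \tag{6}$$

The number $b$ may be large. Positive constants $c,c'$ may change from line to line. They depend only on $b,N,F,D,m,M,\nu_1,\nu_2$ and on numbers explicitly declared fixed. **They do not depend on $K$, on $C$ or on the weights.** The symbol $\asymp$ means two-sided bounds with such constants.

## 3. Methods

Three steps recur in the derivations. We bound cumulants in Sec. 3.1, turn the bound into a comparison with a Gaussian in Sec. 3.2, and study the kernel that produces the Macdonald function in Sec. 3.3.

### 3.1. Cumulants of Sums over the Positions

Let $y$ be a centered Gaussian vector with covariance $\mathbf B$. Let $h_1,\dots,h_q$, with $q\ge2$, be smooth functions whose derivatives are polynomially bounded. The connected form of the forest formula, see Ref. [10] and Theorem III.1 of Ref. [11], expresses their joint cumulant as

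$$\kappa(h_1(y),\dots,h_q(y))=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\!dw\;\mathbb E\Big[\prod_{\{p,p'\}\in\mathcal T}\big(\nabla_p^\dagger\mathbf B\nabla_{p'}\big)\prod_{p=1}^qh_p(y^{(p)})\Big]. \tag{7}$$

The sum runs over the trees on $\{1,\dots,q\}$, and $\nabla_p$ acts on $y^{(p)}$. The $y^{(p)}$ are jointly Gaussian copies of $y$. The cross covariance of two copies is $\mathbf B$ times the smallest $w$ on the path joining them.

**Lemma 1.** *Let the $z_k\in\mathbb R^N$ be centered and jointly Gaussian with $\mathbb Ez_kz_{k'}^\dagger=B_{kk'}1_N$, where $B$ obeys (6). Let the measurable real functions $f_k$ obey (3). For complex weights $v_k$, the cumulants of $Z=\sum_kv_kf_k(z_k)$ satisfy*

$$|\kappa_j(Z)|\le j!\,c^j\sum_k|v_k|^j,\qquad j\ge2,$$

*where $c$ depends only on $N$, $A$ and $b$.*

*Proof.* Put $\beta^2=1/(2b)$ and split

$$z_k=y_k+\beta\xi_k, \tag{8}$$

where the $\xi_k$ are independent standard Gaussian vectors, independent of $y$. The covariance of $y$ is given by $B'=B-\beta^21_K$, whose absolute row sums are at most $b$. Let $\psi_{k,i}(x)$ be the $i$-th cumulant of $f_k(x+\beta\xi)$.

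We first bound the derivatives of $\psi_{k,i}$. For fixed $x$, the function

$$\Xi(u,\delta)=\mathbb E\exp\Big(u\big[f_k(x+\beta\xi)-f_k(x)\big]+\frac{\delta\cdot\xi}\beta-\frac{\delta\cdot\delta}{2\beta^2}\Big)$$

is entire on $\mathbb C\times\mathbb C^N$, and $\Xi(0,\delta)=1$. By (3), there is a $u_0>0$, independent of $x$ and $k$, such that $|\Xi-1|\le1/2$ whenever $|u|\le u_0$ and $\|\delta\|_\infty\le1$. For real arguments, a shift of $\xi$ gives

$$\ln\mathbb E\,e^{uf_k(x+\delta+\beta\xi)}=uf_k(x)+\ln\Xi(u,\delta).$$

By Cauchy's estimates, every partial derivative of order $d$ therefore obeys

$$|\partial^d\psi_{k,i}|\le i!\,d!\,u_0^{-i}\qquad\text{unless }(i,d)=(1,0). \tag{9}$$

Given $y$, the summands of $Z$ are independent, so the $i$-th conditional cumulant is $H_i=\sum_kv_k^i\psi_{k,i}(y_k)$. Brillinger's formula [12] reads

$$\frac{\kappa_j(Z)}{j!}=\sum_{q=1}^j\frac1{q!}\sum_{\substack{i_1+\dots+i_q=j\\ i_p\ge1}}\frac{\kappa(H_{i_1},\dots,H_{i_q})}{i_1!\cdots i_q!}. \tag{10}$$

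By (9), the term $q=1$ is at most $u_0^{-j}\sum_k|v_k|^j$ in modulus. For $q\ge2$, Eqs. (7) and (9) bound the last fraction in (10) by

$$u_0^{-j}N^{q-1}\sum_{\mathcal T}\prod_pd_p!\sum_{k_1,\dots,k_q}\prod_p|v_{k_p}|^{i_p}\prod_{\{p,p'\}\in\mathcal T}|B'_{k_pk_{p'}}|,$$

where $d_p\ge1$ is the degree of the vertex $p$.

We use $\prod_p|v_{k_p}|^{i_p}\le\sum_p(i_p/j)|v_{k_p}|^j$. In the $p$-th term we root the tree at $p$ and sum over the other positions, starting from the leaves. The sum over positions is thus at most $b^{q-1}\sum_k|v_k|^j$.

By Cayley's formula there are $(q-2)!/\prod_p(d_p-1)!$ trees with given degrees. Hence

$$\sum_{\mathcal T}\prod_pd_p!=(q-2)!\sum_{d_1+\dots+d_q=2q-2}\prod_pd_p=(q-2)!\binom{3q-3}{q-2}\le q!\,8^q .$$

As (10) has $2^{j-1}$ terms, the claim holds with $c=16Nb/u_0$. ∎

### 3.2. Comparison with a Gaussian

Now let the $f_k$ be odd, so that the odd cumulants vanish. The function $\zeta\mapsto\mathbb Ee^{\zeta Z}$ is entire. It equals the exponential of the cumulant series throughout the disc in which that series converges. Since $\|v\|_j\le\|v\|_4$ for $j\ge4$, Lemma 1 provides a $c_0>0$ such that, for complex $v$,

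$$\mathbb E\,e^Z=\exp\Big(\frac12\mathbb EZ^2+O(\|v\|_4^4)\Big)\qquad\text{if }\|v\|_4\le c_0. \tag{11}$$

We denote by $\|h\|_{H^5}$ the sum of the $L^2$ norms of $h$ and of its first five derivatives.

**Lemma 2.** *In Lemma 1, let the $f_k$ be odd and $v$ real. Put $\varepsilon=\|v\|_4^4$ and $\sigma^2=\mathbb EZ^2$. For $\zeta=\lambda+i\omega$ with $|\lambda|\le c_0\varepsilon^{-1/4}$ and any real $\omega$,*

$$\big|\mathbb Ee^{\zeta Z}-e^{\sigma^2\zeta^2/2}\big|\le c\,\varepsilon|\zeta|^4e^{\sigma^2\lambda^2/2}. \tag{12}$$

*For the same $\lambda$, a smooth function $G$ and a standard Gaussian $\xi$,*

$$|\mathbb EG(Z)-\mathbb EG(\sigma\xi)|\le c\,\varepsilon(1+|\lambda|)^4e^{\sigma^2\lambda^2/2}\,\|e^{-\lambda x}G\|_{H^5}. \tag{13}$$

*Proof.* If $|\zeta|\le c_0\varepsilon^{-1/4}$, then (12) follows from (11) with weights $\zeta v$. Otherwise $\varepsilon|\zeta|^4\ge c_0^4$. It then suffices to note that $|\mathbb Ee^{\zeta Z}|\le\mathbb Ee^{\lambda Z}\le ce^{\sigma^2\lambda^2/2}$, again by (11).

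For $h=e^{-\lambda x}G$ with finite norm, Fourier inversion gives

$$\mathbb EG(Z)=\frac1{2\pi}\int\hat h(\omega)\,\mathbb Ee^{(\lambda+i\omega)Z}\,d\omega, \tag{14}$$

and likewise for $\sigma\xi$. The Cauchy–Schwarz inequality and Plancherel's theorem give $\int(1+|\omega|)^4|\hat h|\,d\omega\le c\|h\|_{H^5}$. Thus (12) implies (13). ∎

### 3.3. The Kernel and the Macdonald Function

Let $\rho=|g|$ and let $Z$ be any independent real variable. The density of $\rho Z$ at $t>0$ is $\mathbb E\,\Pi_t(Z)$, where

$$\Pi_t(x)=\frac1t\Pi\Big(\frac xt\Big),\qquad \Pi(x)=\frac{2^{1-n/2}}{\Gamma(n/2)}\,x^{-n}e^{-1/(2x^2)}\quad(x>0),$$

and $\Pi(x)=0$ for $x\le0$. The function $\Pi$ is smooth and has finite $H^5$ norm. It obeys $\Pi(x)\le c|x|^j$ for each fixed $j\ge0$.

For a Gaussian argument, the substitution $x^2=\sigma te^s$ gives

$$q_\sigma(t):=\mathbb E\,\Pi_t(\sigma\xi)=\frac{(t/\sigma)^{(n-1)/2}\,\mathcal K_{(n-1)/2}(t/\sigma)}{2^{(n-1)/2}\sqrt\pi\,\Gamma(n/2)\,\sigma}, \tag{15}$$

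with the Macdonald function $\mathcal K$, and $q_0=0$. This is the univariate distribution of Refs. [2, 4].

**Lemma 3.** *Fix $t_1>0$ and a compact interval of positive values of $\sigma$. For $t\ge t_1$ and $\lambda=\sqrt{t/\sigma^3}$,*

$$q_\sigma(t)\asymp t^{n/2-1}e^{-t/\sigma},\qquad e^{\sigma^2\lambda^2/2}\|e^{-\lambda x}\Pi_t\|_{H^5}\le c\,t^{n/2-1}e^{-t/\sigma}.$$

*Proof.* The first relation follows from (15) and $\mathcal K_\mu(x)\sim\sqrt{\pi/(2x)}\,e^{-x}$.

For the second, put $x_0=\sqrt{\sigma t}\ge c$ and $u=x/x_0$. Up to a bounded factor independent of $x$, the function $e^{-\lambda x}\Pi_t(x)$ equals, for $x>0$,

$$t^{n/2-1}e^{-3t/(2\sigma)}\;u^{-n}e^{-\Psi},\qquad \Psi=\frac{x_0^2}{\sigma^2}\,\frac{(u-1)^2(2u+1)}{2u^2}.$$

For $1/2\le u\le2$ we have $\Psi\ge c(x-x_0)^2$ and $|\partial_x\Psi|\le c'|x-x_0|$, and the higher $x$-derivatives of $\Psi$ are bounded. The first five derivatives of $u^{-n}e^{-\Psi}$ are therefore at most $c'(1+|x-x_0|)^5e^{-c(x-x_0)^2}$ there.

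For all other $u>0$ we have $\Psi\ge cx_0^2(u+u^{-2})$. The exponential then absorbs the powers of $x_0$, $u$ and $1/u$ produced by differentiation and integration.

Hence $\|u^{-n}e^{-\Psi}\|_{H^5}\le c$. Since $\sigma^2\lambda^2/2=t/(2\sigma)$, the claim follows. ∎

## 4. Derivations and Results for the Ensemble Averaged Distributions

We state the theorem and reduce it to a conditional problem in Sec. 4.1. Light tails, algebraic tails and joint distributions are treated in Secs. 4.2 to 4.4.

### 4.1. General Considerations

Define the tail index

$$\nu=\min(\nu_1,\ \nu_2/\gamma).$$

The first entry is read as $\infty$ for Gaussian epochs. The second is read as $\infty$ for the Gaussian ensemble, and also for $\gamma=0$.

**Theorem 1.** *Let $F$ be admissible, let $D$ be positive definite, and let $C$ obey (6). Fix $t_0>0$ and $\alpha\in(0,1]$ with $4\alpha<\nu$. For a unit vector $v\in\mathbb R^K$, put $\varepsilon=\sum_kv_k^4$.*

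*(a) In all four cases and for all $\omega\in\mathbb R^K$,*

$$|\langle\varphi\rangle(\omega)-\langle\varphi\rangle^*(\omega)|\le c\Big(\sum_k\omega_k^4\Big)^\alpha .$$

*(b) If $\nu=\infty$, then*

$$\Big|\frac{\langle p\rangle_v(t)}{\langle p\rangle_v^*(t)}-1\Big|\le c\,\varepsilon t^2\qquad\text{for }t_0\le|t|\le c'\varepsilon^{-1/2}.$$

*(c) If $\nu<\infty$, then*

$$\Big|\frac{\langle p\rangle_v(t)}{\langle p\rangle_v^*(t)}-1\Big|\le c\,\varepsilon^\alpha\qquad\text{for all }|t|\ge t_0 .$$

*In this range $\langle p\rangle^*_v(t)\asymp|t|^{-1-\nu}$, with an additional factor $\ln(2+|t|)$ if the two entries defining $\nu$ coincide.*

*(d) Let the ensemble be Gaussian, $F=F_\gamma$ and $N\ge2$, with either type of epoch. Fix $I$, and let $V$ be a $K\times I$ matrix with orthonormal columns and rows $V_k$. The total variation distance between $V^\dagger r$ and $V^\dagger r^*$ is at most $c\sum_k|V_k|^4$.*

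For $\nu>4$ one may take $\alpha=1$. For $F=F_1$ all errors vanish, by Sec. 2.3.

To begin the proof, write $g=\rho e$ with $e$ uniform on the unit sphere, and put $\hat T=T/\|T\|$ with the operator norm. By homogeneity,

$$v\cdot r=\Theta\,\rho\,Z_e,\qquad \Theta=\sqrt a\,\|T\|^\gamma,\qquad Z_e=\sum_kv_k\,e\cdot F(\hat Tz_k). \tag{16}$$

The functions $e\cdot F(\hat T\,\cdot)$ are odd and obey (3) with the same $A$. Lemmas 1 and 2 therefore hold conditionally on $T$ and $e$, with constants independent of both. The variable $v\cdot r^*$ has the form (16) with $Z_e$ replaced by a Gaussian of the same conditional variance $\sigma_e^2$.

We condition on $a$, $T$ and $g$ and use (12) with $\lambda=0$. This gives

$$|\langle\varphi\rangle(\omega)-\langle\varphi\rangle^*(\omega)|\le c\,\mathbb E\min\big(1,\Theta^4\rho^4\|\omega\|_4^4\big)\le c\,\|\omega\|_4^{4\alpha}\,\mathbb E(\Theta\rho)^{4\alpha}.$$

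If $\nu=\infty$, then $\Theta$ is a constant. Otherwise we claim that

$$\mathbb P(\Theta>t)\asymp H(t),\qquad t\ge0, \tag{17}$$

where $H(t)=(1+t)^{-\nu}$, multiplied by $\ln(2+t)$ if the two entries defining $\nu$ coincide.

Indeed, $\|T\|^2$ lies between the first diagonal entry and the trace of $TT^\dagger$. In the algebraic ensemble, (2) thus gives $\mathbb P(\|T\|>t)\asymp\min(1,t^{-\nu_2})$. For algebraic epochs, $\mathbb P(\sqrt a>t)\asymp\min(1,t^{-\nu_1})$. By conditioning, each random factor of $\Theta$ may be replaced by a Pareto variable of the same index, at the cost of constants. For Pareto variables, (17) is an elementary integral.

In particular $\mathbb E\Theta^{4\alpha}\le c$, which proves (a).

For the densities we need a uniform bound on $\sigma_{\max}=\max_e\sigma_e$, namely

$$c\le\sigma_{\max}\le c'\qquad\text{for all invertible }T. \tag{18}$$

The upper bound is Lemma 1 with $j=2$. For the lower bound, the Hermite expansion gives

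$$\mathbb E\big[F(\hat Tz_k)\cdot F(\hat Tz_{k'})\,\big|\,T\big]=\sum_{j\ge1}\theta_j\,(C_{kk'})^j,\qquad\theta_j\ge0 .$$

Since $\|\hat T\|=1$, we have $\sum_j\theta_j\ge N^{-\gamma}\mathbb E|\xi|^{2\gamma}$, with a scalar standard Gaussian $\xi$. The entrywise product of $C-b^{-1}1_K$ with a correlation matrix is positive semidefinite, by Schur's theorem. Every entrywise power of $C$ is hence at least $b^{-1}1_K$. The sum of $\sigma_e^2$ over an orthonormal basis is therefore at least $\sum_j\theta_j/b$, which proves (18).

Finally, let $P(t)$ be the average of $\mathbb E[\Pi_t(Z_e)|T,e]$ over $e$, and let $P^*(t)$ be the average of $q_{\sigma_e}(t)$. Both depend on $T$. For $t>0$,

$$\langle p\rangle_v(t)=\mathbb E\big[\Theta^{-1}P(t/\Theta)\big],\qquad\langle p\rangle^*_v(t)=\mathbb E\big[\Theta^{-1}P^*(t/\Theta)\big]. \tag{19}$$

### 4.2. Light Tails

Fix $t_1>0$ and condition on $T$. For each $e$, put $\sigma=\max(\sigma_e,\sigma_{\max}/2)$ and $\lambda=\sqrt{t/\sigma^3}$. By (18), $\sigma$ lies in a fixed compact interval of positive numbers. Moreover $\lambda\le c_0\varepsilon^{-1/4}$ for $t\le c'\varepsilon^{-1/2}$. As $\sigma_e\le\sigma$, Lemmas 2 and 3 give, for such $t\ge t_1$,

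$$\big|\mathbb E[\Pi_t(Z_e)|T,e]-q_{\sigma_e}(t)\big|\le c\,\varepsilon t^2\;t^{n/2-1}e^{-t/\sigma}. \tag{20}$$

Let $\mathcal E$ be the set of directions with $\sigma_e\ge\sigma_{\max}/2$. As $\sigma_e^2$ is a positive semidefinite quadratic form, $\mathcal E$ contains every $e$ whose component along a maximizing direction is at least $1/2$. Its probability is thus at least $c$.

On $\mathcal E$, the right side of (20) is comparable with $\varepsilon t^2q_{\sigma_e}(t)$. Off $\mathcal E$, it is no larger than at any point of $\mathcal E$. Averaging over $e$, we obtain, uniformly in $T$,

$$|P(t)-P^*(t)|\le c\,\varepsilon t^2P^*(t),\qquad t_1\le t\le c'\varepsilon^{-1/2}. \tag{21}$$

The set $\mathcal E$ also shows that $P^*\ge c$ on every fixed compact subinterval of $(0,\infty)$.

If $\nu=\infty$, then $\Theta$ is constant. Taking $t_1=t_0/\Theta$ and inserting (21) into (19) proves (b).

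### 4.3. Algebraic Tails

Here all values of $s=t/\Theta$ contribute to (19). Fix an integer $j>\nu$. We first show that, uniformly in $T$,

$$|P(s)-P^*(s)|\le c\,\varepsilon^\alpha s^{-1}\min(s^{-4\alpha},s^{-j}),\qquad s>0. \tag{22}$$

Lemma 1 bounds every fixed moment of $Z_e$. From $\Pi(x)\le c|x|^i$ we therefore get

$$P(s)+P^*(s)\le c\,s^{-1-i}\qquad\text{for each fixed }i\ge0. \tag{23}$$

There are three ranges.

- For $s\le1$, apply (13) with $\lambda=0$, $G=\Pi$ and weights $v/s$. Together with (23) for $i=0$, this bounds the difference by $cs^{-1}\min(1,\varepsilon s^{-4})\le cs^{-1}(\varepsilon s^{-4})^\alpha$.
- For $1\le s\le c'\varepsilon^{-1/2}$, combine (21) with (23) for $i=j+2$.
- For the remaining $s\ge1$, use (23) for $i=j+2$ and $s^{-2}\le c\varepsilon$.

Since $\varepsilon\le\varepsilon^\alpha$, this proves (22).

Inserting (22) into (19) yields

$$|\langle p\rangle_v(t)-\langle p\rangle^*_v(t)|\le\frac{c\,\varepsilon^\alpha}t\,\mathbb E\min\big((\Theta/t)^{4\alpha},(\Theta/t)^j\big).$$

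By (17), the expectation is at most

$$c\int_0^1u^{j-1}H(tu)\,du+c\int_1^\infty u^{4\alpha-1}H(tu)\,du .$$

For $t\ge t_0$ we have $H(tu)\le u^{-\nu}H(t)$ if $u\le1$, and $H(tu)\le cu^{-\nu}(1+\ln u)H(t)$ if $u\ge1$. Because $4\alpha<\nu<j$, both integrals are at most $cH(t)$. The difference of the densities is thus at most $c\varepsilon^\alpha H(t)/t$. The same calculation, starting from (23), gives $\langle p\rangle^*_v(t)\le cH(t)/t$.

For the lower bound, (17) and the estimate for $u\ge1$ allow us to fix $R$ such that $\mathbb P(\Theta>Rt)\le\frac12\mathbb P(\Theta>t)$ for all $t\ge t_0$. As $P^*\ge c$ on $[1/R,1]$,

$$\langle p\rangle^*_v(t)\ge\frac ct\,\mathbb P(t<\Theta\le Rt)\ge c'\,\frac{H(t)}t .$$

This proves (c).

### 4.4. Joint Distributions

Now $T$ is deterministic. Put $\varepsilon=\sum_k|V_k|^4$, which we may assume small, since (d) is trivial otherwise. Fix $e$, and let

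$$\eta_k=e\cdot F_\gamma(\hat Tz_k),\qquad Z=\sum_kV_k\eta_k\in\mathbb R^I .$$

Let $\mathcal P$ be the law of $Z$, and let $\mathcal P^*$ be the centered Gaussian law with the same covariance $Q$. As $V^\dagger r=\Theta\rho Z$, it suffices to prove $\|\mathcal P-\mathcal P^*\|\le c\varepsilon$ in the total variation norm, uniformly in $e$.

*Smoothness.* We use (8) and the standard device of splitting off a smooth component. Fix $R$ such that $\mathbb P(|y_k|\le R)\ge1/2$. This probability is the same for all $k$.

If $|y_k|\le R$, the conditional density of $\hat Tz_k$ is at least $c$ on the shell $1\le|x|\le2$. For $N\ge2$, one coordinate of a uniform point on the sphere has a density bounded below near zero. Hence the conditional law of $\eta_k$ dominates $p_0\vartheta(u)\,du$. Here $\vartheta$ is the probability density proportional to $\cos^2(\pi u/(2u_1))$ on $|u|\le u_1$, and $p_0,u_1$ are positive constants.

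We may therefore attach marks $\iota_k\in\{0,\dots,4\}$ such that, given $y$:

- the pairs $(\iota_k,\eta_k)$ are independent;
- each nonzero mark has probability $p_0/4$ if $|y_k|\le R$, and zero otherwise;
- given a nonzero mark, $\eta_k$ has density $\vartheta$.

The matrices $Q_j=\sum_{\iota_k=j}V_kV_k^\dagger$, $j=1,\dots,4$, have mean at least $(p_0/8)1_I$. Their entries have variance at most $c\varepsilon$. For the conditional variance this follows from independence. For the variance of the conditional mean it follows from Lemma 1, applied to $y$ with $2b$ in place of $b$.

By Chebyshev's inequality, all four $Q_j$ are at least $c1_I$ outside an event of probability $c'\varepsilon$. Also $c1_I\le Q\le c'1_I$, by conditioning on $y$ and the marks for the lower bound and by Lemma 1 for the upper bound.

Condition on $y$ and the marks, outside the exceptional event, and put $Z_j=\sum_{\iota_k=j}V_k\eta_k$. For a unit vector $\theta$, the numbers $a_k=V_k^\dagger Q_j^{-1}\theta$ satisfy $\sum a_kV_k=\theta$ and $\sum a_k^2\le c$, with sums over $\iota_k=j$. For a test function $h$, integration by parts gives

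$$|\mathbb E\,\partial_\theta h(Z_j)|=\Big|\mathbb E\Big[h(Z_j)\sum_{\iota_k=j}a_k\frac{\vartheta'(\eta_k)}{\vartheta(\eta_k)}\Big]\Big|\le c\sup|h|,$$

because the ratios are independent and centered, with finite variance.

The first derivatives of the law of each $Z_j$ are thus measures of norm at most $c$. The conditional law of $Z$ has these four laws as convolution factors. Its fourth derivatives therefore have norm at most $c$.

*High frequencies.* Let $\chi$ be smooth, supported in the unit ball and equal to one near the origin. Put $\delta=2\varepsilon^{1/4}/c_0$, and let $\phi$ be the function with Fourier transform $\chi(\delta\omega)$. It has integral one, bounded $L^1$ norm and vanishing moments of orders one to three.

Taylor's formula to fourth order, together with the bound on the exceptional event, gives

$$\|\mathcal P-\mathcal P*\phi\|+\|\mathcal P^*-\mathcal P^**\phi\|\le c\,\delta^4+c\,\varepsilon\le c'\varepsilon .$$

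*Low frequencies.* Let $\Delta$ be the difference of the characteristic functions of $\mathcal P$ and $\mathcal P^*$. We apply (11) with weights $i\,\omega\cdot V_k$. For complex $\omega$ with $|\omega|\le2/\delta$ and $\|\operatorname{Im}\omega\|_\infty\le1$, we find

$$|\Delta(\omega)|\le c\,\varepsilon|\omega|^4e^{-c'|\omega|^2}.$$

By Cauchy's estimates, $\Delta(\omega)\chi(\delta\omega)$ and its derivatives up to order $I$ have $L^2$ norm at most $c\varepsilon$. The Cauchy–Schwarz inequality with weight $(1+|x|)^I$ and Plancherel's theorem then give $\|(\mathcal P-\mathcal P^*)*\phi\|\le c\varepsilon$. This proves (d) and completes the proof of Theorem 1. ∎

## 5. Formulae for Data Analysis and Their Range of Validity

We spell out the renormalized distributions in Sec. 5.1. In Sec. 5.2 we show that Theorem 1(b) is sharp, and in Sec. 5.3 we go beyond condition (6).

### 5.1. Explicit Formulae

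Data are analyzed in Refs. [2, 4, 6] through rotated amplitudes, for which $v$ is an eigenvector of the mean correlation matrix. Then $\varepsilon$ is the inverse participation ratio of that eigenvector. It is of order $1/K$ for extended eigenvectors.

Consider the Markovian Gaussian ensemble with $F=F_\gamma$, and let $\bar C=\mathbb E\Sigma$. Rotation invariance gives $\mathsf S(\omega)=(\omega^\dagger\bar C\omega/N)1_N$. Hence $r^*$ has *exactly the $K$-variate distribution of Ref. [4], with $C$ replaced by $\bar C$*. For Pearson matrices, $\bar C$ is the classical mean of the sample correlation coefficient [15],

$$\bar C_{kk'}=\frac2N\,\frac{\Gamma^2((N+1)/2)}{\Gamma^2(N/2)}\;C_{kk'}\;{}_2F_1\Big(\frac12,\frac12;\frac N2+1;C_{kk'}^2\Big).$$

Put $\tilde C=V^\dagger\bar CV$ and $w^2=s^\dagger\tilde C^{-1}s$. Under the assumptions of Theorem 1(d), the law of $s=V^\dagger r$ lies within $c\sum_k|V_k|^4$ of the closed forms [4, 5]

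$$\frac{\mathcal K_{(I-N)/2}(\sqrt Nw)}{2^{N/2-1}\Gamma(N/2)\sqrt{\det(2\pi\tilde C/N)}\;(\sqrt Nw)^{(I-N)/2}} \tag{24}$$

for Gaussian epochs, and

$$\frac{\Gamma(\frac{\nu_1+I}2)\,\Gamma(\frac{\nu_1+N}2)}{\Gamma(\frac{\nu_1}2)\,\Gamma(\frac N2)\sqrt{\det(2\pi m\tilde C/N)}}\;U\Big(\frac{\nu_1+I}2,\frac{I-N}2+1,\frac{Nw^2}{2m}\Big)$$

for algebraic epochs, with the Tricomi function $U$.

For arbitrary $D$ and admissible $F$ in the Gaussian ensemble, Eq. (5) shows that $v\cdot r^*$ has the univariate distribution of Ref. [4] with $(v^\dagger Cv)D/N$ replaced by $\mathsf S(v)$.

In the algebraic ensemble, this distribution has to be averaged over $T$, and normalization changes the outcome qualitatively. The index $\nu_2$ of the covariance model becomes $\nu_2/\gamma$. For correlation matrices it drops out, so that an algebraic tail can only come from the epochs.

### 5.2. Optimality and the Crossover to Gaussian Tails

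Let $\eta$ be one coordinate of a uniform point on the unit sphere in $\mathbb R^N$, and let $\mathcal I$ be the Legendre transform of $\ln\mathbb Ee^{\lambda\eta}$.

**Theorem 2.** *Consider the Gaussian–Gaussian case with $F=F_0$, $N\ge2$, $C=1_K$, $D=1_N$ and $v=(1,\dots,1)/\sqrt K$. Thus $\varepsilon=1/K$, and $\langle p\rangle_v^*=q_\sigma$ with $\sigma^2=1/N$. For fixed $t,\tau>0$ and $K\to\infty$,*

$$K\big(\langle p\rangle_v(t)-\langle p\rangle^*_v(t)\big)\longrightarrow-\frac1{N^2(N+2)}\,\frac{\partial^2q_\sigma(t)}{\partial(\sigma^2)^2}, \tag{25}$$

$$\frac{\langle p\rangle_v(\tau\sqrt K)}{\langle p\rangle^*_v(\tau\sqrt K)}\longrightarrow\exp\Big(-\frac{N\tau^2}{4(N+2)}\Big), \tag{26}$$

$$-\frac1K\ln\langle p\rangle_v(\tau K)\longrightarrow\min_{0<x<1}\Big(\frac{\tau^2}{2x^2}+\mathcal I(x)\Big). \tag{27}$$

*The limit in (25) vanishes only at isolated values of $t$.*

By (25), the rate $\varepsilon$ in Theorem 1(b) cannot be improved. By (26), the error $\varepsilon t^2$ is attained and stops being small at $t$ of order $\varepsilon^{-1/2}$. The limit in (27) behaves as $\sqrt N\tau$ for small $\tau$ and as $\tau^2/2$ for large $\tau$. It describes the passage from exponential to Gaussian decay.

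*Proof.* For every $e$, we have $Z_e=\sqrt K\bar\eta$ in law, where $\bar\eta$ is the mean of $K$ independent copies of $\eta$. From $\mathbb E\eta^2=1/N$ and $\mathbb E\eta^4=3/(N(N+2))$ we get, for $|\zeta|\le c\sqrt K$,

$$\ln\mathbb Ee^{\zeta Z_e}=\frac{\sigma^2\zeta^2}2-\frac{\zeta^4}{4N^2(N+2)K}+O\Big(\frac{|\zeta|^6}{K^2}\Big). \tag{28}$$

We insert this into (14) with $G=\Pi_t$ and $\lambda=0$. Inequality (12) provides domination, and $\omega^4e^{-\sigma^2\omega^2/2}=4\,\partial^2_{\sigma^2}e^{-\sigma^2\omega^2/2}$. This proves (25).

The limit is real analytic in $t>0$. If it vanished identically, the scaling $q_\sigma(t)=q_1(t/\sigma)/\sigma$ would make $q_\sigma(t)$ affine in $\sigma^2$. That is impossible for a positive function tending to zero as $\sigma\to\infty$.

For (26), take $t=\tau\sqrt K$ and $\lambda=\sqrt{t/\sigma^3}$, so that $\lambda^4=N^3\tau^2K$. Let $\ell$ be the claimed limit. By (28), the expression

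$$e^{-\sigma^2\lambda^2/2}\Big|\mathbb Ee^{(\lambda+i\omega)Z_e}-\ell\,e^{\sigma^2(\lambda+i\omega)^2/2}\Big|$$

tends to zero locally uniformly in $\omega$. It is also bounded, since $|\mathbb Ee^{(\lambda+i\omega)Z_e}|\le\mathbb Ee^{\lambda Z_e}$. For $h=e^{-\lambda x}\Pi_t$, Lemma 3 gives

$$e^{\sigma^2\lambda^2/2}\int(1+|\omega|)^4|\hat h|\,d\omega\le c\,q_\sigma(t).$$

Hence (14) yields $\langle p\rangle_v(t)-\ell q_\sigma(t)=o(q_\sigma(t))$.

For (27), note that up to a constant times a power of $K$, the density $\langle p\rangle_v(\tau K)$ equals

$$\mathbb E\big[\bar\eta^{-N}e^{-K\tau^2/(2\bar\eta^2)};\ \bar\eta>0\big].$$

The integrand lies between $e^{-K\tau^2/(2\bar\eta^2)}$ and $c\,e^{-(K-1)\tau^2/(2\bar\eta^2)}$. Cramér's theorem and Varadhan's lemma [16] give (27). ∎

At fixed $K$, the final Gaussian decay is general. For Gaussian epochs, $F=F_0$, either ensemble and all $C$ and $D$,

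$$\lim_{t\to\infty}\frac{\ln\langle p\rangle_v(t)}{t^2}=-\frac1{2\|v\|_1^2}.$$

Indeed, given $X$, the variable $v\cdot r$ is Gaussian with standard deviation $\big|\sum_kv_kx_k/|x_k|\big|\le\|v\|_1$. Values arbitrarily close to this bound have positive probability, because both ensemble densities are strictly positive.

### 5.3. Strong Common Factors

Some condition on $C$ is necessary. Let all off-diagonal entries of $C$ equal a fixed number in $(0,1)$, and keep the other choices of Theorem 2. Then $\mathbb P(|v\cdot r|>t\sqrt K)\le2e^{-t^2/2}$, by the bound just used. In contrast, $v\cdot r^*/\sqrt K$ has the density (15) with $\sigma$ bounded below. The two laws stay apart although $\varepsilon\to0$.

Conditioning on the common factors repairs the characteristic function. Let $C=B+\Lambda\Lambda^\dagger$, where $B$ obeys (6) and the rectangular matrix $\Lambda$ is arbitrary. Write $z_k=z_k'+\sum_i\Lambda_{ki}u_i$, where the factors $u_i\in\mathbb R^N$ are independent standard Gaussian vectors and the independent part $z'$ has covariance given by $B$. Let $\bar F$ and $\tilde{\mathsf S}$ be the mean and the covariance of $\sum_k\omega_kF(x_k)$, given $T$ and the factors.

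**Proposition.** *Let $F$ be admissible, and fix $\alpha\in(0,1]$ with $3\alpha<\nu$. In all four cases, with $c$ independent of $\Lambda$,*

$$\Bigg|\langle\varphi\rangle(\omega)-\mathbb E\,\frac{\exp\big(-\frac a2\bar F^\dagger(1_n+a\tilde{\mathsf S})^{-1}\bar F\big)}{\sqrt{\det(1_n+a\tilde{\mathsf S})}}\Bigg|\le c\Big(\sum_k|\omega_k|^3\Big)^\alpha .$$

*Proof.* Shifts of the argument preserve (3). Lemma 1 thus applies to $Z=\omega\cdot r$, given $a$, $T$, $g$ and the factors, with weights $v=\Theta\rho\,\omega$. Summing the cumulant series from $j=3$ when $\|v\|_3$ is small, we get

$$\big|\mathbb Ee^{iZ}-e^{i\mathbb EZ-\operatorname{Var}Z/2}\big|\le c\min(1,\|v\|_3^3)\le c\,(\Theta\rho)^{3\alpha}\|\omega\|_3^{3\alpha}.$$

The conditional mean is $\sqrt a\,g\cdot\bar F$ and the conditional variance is $a\,g^\dagger\tilde{\mathsf S}g$. The Gaussian integral over $g$ gives the stated expression, and $\mathbb E(\Theta\rho)^{3\alpha}\le c$ as in Sec. 4.1. ∎

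## 6. Conclusions

The amplitude distributions of Ref. [4] are exact for covariance matrices and cannot be exact for matrices with unit diagonal. Nevertheless, for fixed $N$ and under condition (6), their renormalized form (5) governs extended linear combinations for Pearson, Spearman and Kendall matrices alike. Fluctuating correlations alone therefore do lift the tails of such combinations, and the inverse participation ratio measures the accuracy of the description.

Correlations differ from covariances in two respects. With Gaussian epochs, the exponential tail eventually gives way to Gaussian decay. Moreover, an algebraic ensemble does not pass its tail index on to the amplitudes.

For strong common factors, such as the market mode in finance, we controlled the characteristic function but not the relative error of the densities. That problem remains open, as does the regime in which $N$ grows with $K$.

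## Appendix. Non-Markovian Asymptotics for Covariance Matrices

Let $F=F_1$, and let $\langle p\rangle(r|C,D)$ be the $K$-variate density of Ref. [4]. Here $C$ and $D$ are arbitrary positive definite matrices, and condition (6) is not needed. Put $w^2=r^\dagger C^{-1}r$. Let $\Upsilon_j$ be the eigenvalues of $D$, and let the largest one, $\Upsilon$, have multiplicity $\mu$. The average over a uniform unit vector $e\in\mathbb R^N$ is written $\mathbb E_e$.

**Theorem 3.** *In all four cases and for $r\neq0$,*

$$\langle p\rangle(r|C,D)=\mathbb E_e\,\langle p\rangle\big(r\,\big|\,(e^\dagger De)\,C,1_N\big). \tag{29}$$

*In the Gaussian–Gaussian case, with $y=w\sqrt{N/\Upsilon}\to\infty$,*

$$\langle p\rangle(r|C,D)\sim\frac{\sqrt\pi\;2^{(1-\mu)/2}}{\Gamma(\mu/2)\sqrt{\det(2\pi\Upsilon C/N)}}\prod_{\Upsilon_j<\Upsilon}\Big(1-\frac{\Upsilon_j}\Upsilon\Big)^{-1/2}y^{(\mu-K-1)/2}\,e^{-y}. \tag{30}$$

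*In the other three cases, as $w\to\infty$,*

$$\frac{\langle p\rangle(r|C,D)}{\langle p\rangle(r|C,1_N)}\longrightarrow\mathbb E_e\,(e^\dagger De)^{\nu/2}. \tag{31}$$

The product in (30) is the one Zolotarev [17] found for the tail of a Gaussian quadratic form. Relation (31) is a density version of Breiman's lemma [18]. Its Gaussian–Algebraic and Algebraic–Gaussian instances are contained in Ref. [4].

*Proof.* By (1) and (4), given $a$, $T$ and $g$, the vector $r$ is Gaussian with covariance $a|T^\dagger g|^2C/N$. By (2), $|T^\dagger g|^2=a'\rho^2\,e^\dagger De$. Here $a'$ equals $1$ or is distributed as $M/\chi^2_{\nu_2}$, independently of $g$. Conditioning on $e$ gives (29).

In the Gaussian–Gaussian case, the Markovian density is (24) with $I=K$. We insert it into (29) and use the asymptotics of the Macdonald function. These apply uniformly, since $e^\dagger De$ stays in a compact interval of positive numbers. The exponent is

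$$-y\Big(1-\sum_{\Upsilon_j<\Upsilon}\Big(1-\frac{\Upsilon_j}\Upsilon\Big)e_j^2\Big)^{-1/2},$$

where the $e_j$ are the components in the eigenbasis of $D$. The $N-\mu$ components that occur have joint density $\Gamma(N/2)/(\pi^{(N-\mu)/2}\Gamma(\mu/2))$ at the origin. Laplace's method yields

$$\frac{\langle p\rangle(r|C,D)}{\langle p\rangle(r|\Upsilon C,1_N)}\sim\frac{\Gamma(N/2)}{\Gamma(\mu/2)}\Big(\frac2y\Big)^{(N-\mu)/2}\prod_{\Upsilon_j<\Upsilon}\Big(1-\frac{\Upsilon_j}\Upsilon\Big)^{-1/2}.$$

Together with the asymptotics of (24), this is (30).

In the other cases, write the Markovian density as $f(w)/\sqrt{\det C}$. By Ref. [4], $f$ is proportional to one of

$$U\Big(\frac{K+\nu}2,\frac{K-N}2+1,x\Big),\qquad{}_2F_1\Big(\frac{K+\nu_1}2,\frac{K+\nu_2}2;\frac{K+N+\nu_1+\nu_2}2;1-x\Big),$$

where $x$ is a positive multiple of $w^2$. By the standard expansions at infinity, $f(w)$ is asymptotic to a positive multiple of $w^{-K-\nu}$. In the second case there is an extra factor $\ln w$ if $\nu_1=\nu_2$.

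Consequently $s^{-K/2}f(w/\sqrt s)/f(w)\to s^{\nu/2}$, uniformly for $s$ in compact subsets of $(0,\infty)$. Taking $s=e^\dagger De$ in (29) proves (31). ∎
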